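\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dv}{\operatorname{div}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\numberwithin{equation}{section}

\title{A double logarithm in the planar martingale Wasserstein inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jourdain and Margheriti proved that two probability measures in the convex order on the line admit a martingale coupling whose mean displacement is at most twice their $W_1$ distance. We study this inequality in higher dimension for the subharmonic order, which relates the initial and final laws of a stopped Brownian motion and reduces to the convex order on the line. For such measures in the unit disc at distance at most $\eps$, the least mean displacement of a martingale coupling is, in the worst case, of exact order $\eps\log\log(1/\eps)$. This is special to the plane: from dimension three on, the worst case is at least of order $\eps(\log(1/\eps))^{1/3}$. The planar upper bound combines a stopping time construction of subharmonic minorants with a holomorphic truncation of the potential of the two measures.
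\end{abstract}

\section{Introduction}

Let $\mu$ and $\nu$ be compactly supported probability measures on $\R^d$. Write $\Pi(\mu,\nu)$ for the set of laws of pairs $(X,Y)$ with $X\sim\mu$ and $Y\sim\nu$, and $\Pi^{\rm M}(\mu,\nu)$ for the subset on which $\mathbb E[Y|X]=X$. We compare
\[
W_1(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\int|x-y|\,\pi(dx,dy)
\quad\text{and}\quad
\mathcal M_1(\mu,\nu)=\inf_{M\in\Pi^{\rm M}(\mu,\nu)}\int|x-y|\,M(dx,dy).
\]
By Strassen's theorem \cite{St}, martingale couplings exist exactly when $\mu\le_{cx}\nu$, that is when $\int\phi\,d\mu\le\int\phi\,d\nu$ for all convex $\phi$. Jourdain and Margheriti \cite{JM20} discovered that, for $d=1$,
\begin{equation}\label{JM}
\mu\le_{cx}\nu\quad\Longrightarrow\quad\mathcal M_1(\mu,\nu)\le2W_1(\mu,\nu).
\end{equation}
Br\"uckerhoff and Juillet \cite{BJ} showed that no constant works for $d\ge2$. Once rescaled to the unit ball, their example even shows that the elementary bound $\mathcal M_1^2\le\int|x|^2\,d(\nu-\mu)\le2W_1$ has the right order.

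On the line, convex and subharmonic functions are the same, so \eqref{JM} has a second natural candidate extension. We write $\mu\le_{sh}\nu$ if $\int\phi\,d\mu\le\int\phi\,d\nu$ for all continuous subharmonic $\phi$ on $\R^d$. This holds when $\mu$ and $\nu$ are the initial and final laws of a Brownian motion stopped before it leaves some ball. It is the order that governs Skorokhod embeddings in higher dimension, see Ghoussoub, Kim and Palmer \cite{GKP}. Let
\[
\Omega_d(\eps)=\sup\big\{\mathcal M_1(\mu,\nu)\;:\;\mu\le_{sh}\nu\text{ supported in the unit ball of }\R^d,\ W_1(\mu,\nu)\le\eps\big\}.
\]
Thus $\Omega_1(\eps)\le2\eps$. We determine the order of $\Omega_2$, and show that it differs from that of every other dimension.

\begin{thm}\label{main}
There are constants $c,C>0$, depending only on the dimension, such that for all small enough $\eps$,
\begin{align}
c\,\eps\log\log\frac1\eps&\le\Omega_2(\eps)\le C\,\eps\log\log\frac1\eps,\label{plane}\\
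c\,\eps\Big(\log\frac1\eps\Big)^{1/3}&\le\Omega_d(\eps)\le C\,\eps\log\frac1\eps\qquad\text{for }d\ge3.\label{space}
\end{align}
\end{thm}

No density or irreducibility assumption is made. The martingale coupling which achieves the upper bound need not come from a Brownian motion. The upper bound in \eqref{space} is easy, and we do not know the exact order of $\Omega_d$ for $d\ge3$. Most of the paper is devoted to the upper bound in \eqref{plane}.

Inequalities of this kind were introduced to study the stability of martingale optimal transport \cite{BHP}. Indeed, composing kernels shows that any martingale coupling with second marginal $\mu$ is within distance $\mathcal M_1(\mu,\nu)$ of one with the same first marginal and with second marginal $\nu$. Higher dimensional versions of \eqref{JM} were obtained in \cite{JM22} for special pairs, such as product measures and certain dilations. Jourdain and Shao \cite{JS} proved that the analogue for the cost $|x-y|^\rho$ fails in the convex order for all $\rho\in[1,2)$ and $d\ge2$, and holds for $\rho\ge2$. Mattesini and Wiesel \cite{MW} obtained H\"older stability of the value in any dimension, for a non-degenerate target and under the assumption that some martingale coupling is comparable to the product of the marginals. For the cost $|x-y|$ minimised over Brownian couplings only, existence and uniqueness of an optimiser are studied in \cite{GKP}.

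Section \ref{sec:lower} contains the lower bounds. We start Brownian motions close to the boundaries of many discs, stacked at different scales. Their exit laws have Cauchy tails. An ordinary transport can cancel these tails against each other, and a martingale cannot.

In Section \ref{sec:upper} we pass to the dual problem, whose test functions $f$ are convex up to an error $|x-y|$, and we reduce the upper bound to two propositions. On the line, such an $f$ is the sum of a convex and a Lipschitz function, as shown by P\'ales \cite{Pa}. In the plane, one should picture cells separated by steep creases, which we call walls, with an unrelated Lipschitz function on each cell.

In Section \ref{sec:minorant} we construct an almost subharmonic minorant $g$ of $f$. Near a wall, the slope of $f-g$ behaves like the conjugate of a bounded function, and so exceeds $A$ only on a proportion $e^{-cA}$ of the wall. There are $n\approx\log(1/\eps)$ relevant scales, and the choice $A\approx\log n$ makes this proportion a negative power of $n$. This is the origin of the double logarithm.

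The two measures could still concentrate on the exceptional set. In Section \ref{sec:trunc} we control its contribution. The potential of $\nu-\mu$ is the real part of a map $U$ with values in a half-plane and $\|\bar\partial U\|_1\le C\eps$. We remove the peaks of $U$ scale by scale, and each removal is paid for by a decrease of $\|\bar\partial U\|_1$.

The exponential estimate adapts the classical argument for conjugate functions, and composition with holomorphic maps of a half-plane is the classical route to the theorems of Kolmogorov and M.~Riesz. For both, and for stopping time constructions, see Garnett \cite{Ga}. The one deep result that we use is the boundedness of the Cauchy integral on Lipschitz graphs \cite{CMM}. Routine lemmas are proved in Section \ref{sec:app}.

Throughout, $c$ and $C$ are positive constants which depend only on $d$ and may change from line to line. We denote by $B(z,r)$ a closed ball, and by $\rho_r(z)=r^{-d}\rho_1(z/r)$ a smooth radial probability density supported in $B(0,r)$.

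\section{Lower bounds}\label{sec:lower}

For a compactly supported distribution $\sigma$, let $\|\sigma\|_*$ be the supremum of $\langle\sigma,\phi\rangle$ over smooth $1$-Lipschitz functions $\phi$. When $\sigma$ is a measure, smoothness may be dropped. We have $W_1(\mu,\nu)=\|\nu-\mu\|_*$, and $\|\dv F\|_*$ is at most the total mass of the vector measure $F$.

\begin{lemma}\label{stack}
Let $u=\sum_ju_j$ be a finite sum of nonnegative integrable functions whose Laplacians are finite measures. Suppose that the $u_j$ are supported in $B(0,3)$ and in pairwise disjoint slabs $\{s_j\le x_d\le s_j'\}$. If $\|\Delta u\|_*\le\alpha$ and $|\Delta u|(\R^d)\le\alpha/\eps$, then
\[
\Omega_d(\eps)\ge\frac{\eps}{3\alpha}\sum_j\|\Delta u_j\|_*.
\]
\end{lemma}

\begin{proof}
Add the same multiple of $\delta_0$ to the negative and positive parts of $(\eps/\alpha)\Delta u$ so as to obtain probability measures $\mu$ and $\nu$. Then $W_1(\mu,\nu)\le\eps$, and $\mu\le_{sh}\nu$ because $u\ge0$. Between consecutive slabs choose a hyperplane $\{x_d=s\}$ that $\mu+\nu$ does not charge. Since $|x_d-s|$ is affine near the support of each $u_j$, it has the same integral under $\mu$ and $\nu$. By the equality case of Jensen's inequality, no martingale coupling moves mass across this hyperplane. Hence $\mathcal M_1(\mu,\nu)\ge(\eps/\alpha)\sum_j\|\Delta u_j\|_*$. It remains to shrink $\mu$ and $\nu$ by a factor $3$.
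\end{proof}

\subsection{An example in the plane}

Let $k$ be a large integer and $\tau=2^{-k}$. Let $\omega$ be the exit law from the disc $B((0,1+\tau),1)$ of a Brownian motion started at $z_*=(0,2\tau)$. Let $b\ge0$ be the corresponding Green function, extended by $0$, so that $\Delta b=\omega-\delta_{z_*}$. Testing against $y$ and $|z-z_*|^2$ gives
\begin{equation}\label{block}
\int y\,\omega(dx,dy)=2\tau,\qquad\int b\le\tau.
\end{equation}
Let $\omega_1$ be the first marginal of $\omega$, and $H(s)=\omega_1((s,\infty))-\1_{\{s<0\}}$. Then $H'=\delta_0-\omega_1$. The function $H$ is supported in $[-1,1]$, is bounded by $1$, and has integral $0$ and total variation $2$. At an angle $\vartheta\in[\tau,1]$ from the lowest point of the circle, the Poisson kernel is at least $c\tau/\vartheta^2$. Therefore
\begin{equation}\label{tail}
h:=\int|H|=\int|s|\,\omega_1(ds)\ge c\,k\tau.
\end{equation}

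\begin{proof}[Proof of the lower bound in \eqref{plane}]
Let $J=\tau^{-2}$ and $r_j=(\tau/4)^j$ for $1\le j\le J$. For $0\le i<1/(4r_j)$ put $x_{ij}=(4i+2)r_j$, and define
\[
u_j(x,y)=\sum_ib\Big(\frac{x-x_{ij}}{r_j},\frac y{r_j}\Big),\qquad H_j(x)=\sum_iH\Big(\frac{x-x_{ij}}{r_j}\Big).
\]
The $u_j$ are supported in the disjoint slabs $\{\tau r_j\le y\le3r_j\}$. The test function $\min_i|x-x_{ij}|$ gives $\|\Delta u_j\|_*\ge h/4$.

By \eqref{block}, projecting $\Delta u_j$ on the horizontal axis changes it by at most $\tau$ in the norm $\|\cdot\|_*$, and the projection is $-H_j'$. For $j<j'$, integration by parts gives $|\int H_jH_{j'}|\le r_{j'}/(2r_j)$. Hence $\|\sum_jH_j\|_{L^2(0,1)}^2\le2J$, and $u=\sum_ju_j$ satisfies
\[
\|\Delta u\|_*\le\tau J+\sqrt{2J}\le3\tau J=:\alpha.
\]
Moreover $\alpha\ge1$ and $|\Delta u|(\R^2)\le1/r_J\le\exp(Ck4^k)$. For $k=\lfloor\frac12\log\log(1/\eps)\rfloor$ and $\eps$ small, this is at most $1/\eps$. Lemma \ref{stack} and \eqref{tail} give $\Omega_2(\eps)\ge ck\eps$.
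\end{proof}

\subsection{Dimension three and higher}

With one more dimension, the flow created by each layer can be made orthogonal to the flow of the previous layers. An increment of size $1/k$ then increases the norm by only $O(k^{-2})$. This use of orthogonal increments is familiar from Uchiyama's construction \cite{Uc}.

\begin{proof}[Proof of the lower bound in \eqref{space}]
Let $d=3$. We regard integrable horizontal vector fields on the plane $\{x_3=0\}$ as vector measures on $\R^3$. Let $w=k^{-2}$ and $D=(0,1)\times(-w,w)$. Fix a nonzero smooth function $\chi$ with values in $[0,1]$ and support in $(1/4,3/4)$. Define
\begin{gather*}
F_0=\frac{\1_D}{2w}\,(1,0),\qquad
F'=\frac{\1_D}{hw}\Big(|H(x_2/w)|,\ \frac{\chi(x_1)}kH(x_2/w)\Big),\\
u_0(x)=\frac{\chi(x_1)}{khw}\,b(x_2/w,x_3/w).
\end{gather*}
Then $\|F_0\|_1=1\le\|F'\|_1\le1+k^{-2}$. We claim that
\begin{equation}\label{onestep}
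\|\Delta u_0+\dv(F'-F_0)\|_*\le Ck^{-2}.
\end{equation}
The $x_2$-derivative of the second component of $F'$ is minus the projection of $(\partial_{22}+\partial_{33})u_0$ on the plane. By \eqref{block}, these two terms contribute at most $4\tau/(kh)$. Next, $\|\partial_{11}u_0\|_*\le\|\partial_1u_0\|_1\le Cw\tau/(kh)$. Finally, the $x_1$-derivative of the first component of $F'-F_0$ is a difference of probability measures on each short side of $D$, and contributes at most $4w$. With \eqref{tail}, this proves \eqref{onestep}.

We now approximate $F'$ by small copies of $F_0$. The derivative of $F'$ is a measure of mass at most $2^{Ck}$. Tile $D$ by squares of side $s=2^{-C_1k}w$, where $C_1$ is a large fixed integer, and replace $F'$ by its mean on each square. The $L^1$ error is at most $k^{-2}$. Let $r=k^{-2}s$. Each square can be filled, up to a proportion $Ck^{-2}$ of its area, by disjoint copies of $rD$ pointing in the direction of that mean. We obtain a field $F_1=\sum_i\lambda_iF_0^{(i)}$, where $\lambda_i\ge0$ and the $F_0^{(i)}$ are copies of $F_0$ of unit mass on disjoint rectangles contained in $D$, such that
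\[
\|F_1-F'\|_1\le Ck^{-2},\qquad\sum_i\lambda_i=1+O(k^{-2}).
\]
In particular \eqref{onestep} holds with $F_1$ in place of $F'$.

Repeat this substitution in every rectangle. It produces fields $F_j$, each a combination of copies of $F_0$ at scale $r^j$, with total weight in $[c,C]$ for $j\le k^2$. Let $u_j$ be the same combination of the functions $r^{-2j}u_0\circ\Theta^{-1}$, where $\Theta$ runs over the corresponding similarities, extended to $\R^3$ so as to preserve the upward direction. This normalisation leaves $\|\Delta\cdot\|_*$ invariant, so
\[
\|\Delta u_j+\dv(F_{j+1}-F_j)\|_*\le Ck^{-2}.
\]
By telescoping, $u=\sum_{0\le j<k^2}u_j$ satisfies $\|\Delta u\|_*\le C$. Also $|\Delta u|(\R^3)\le2^{Ck^3}$.

The $u_j$ are supported in the disjoint slabs $\{\tau wr^j\le x_3\le3wr^j\}$. Let $\phi_j(x)$ be minus the distance from $(x_1,x_2)$ to the complement of the open rectangles of generation $j$. On the support of $u_0$ we have $\phi_0=|x_2|-w$, whence $\int\phi_0\,\Delta u_0=k^{-1}\int\chi$. By similarity, $\|\Delta u_j\|_*\ge\int\phi_j\,\Delta u_j\ge c/k$. Lemma \ref{stack} with $k=\lfloor c(\log(1/\eps))^{1/3}\rfloor$ gives $\Omega_3(\eps)\ge ck\eps$.

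For $d>3$, multiply each $u_j$ by a fixed smooth probability density supported in the unit ball of the remaining variables. The lower bounds on $\|\Delta u_j\|_*$ are unchanged. The two upper bounds increase by at most $C\int u=\frac C6\int|x|^2\Delta u\le C$.
\end{proof}

\section{Upper bounds}\label{sec:upper}

\subsection{Almost convex functions}

We call $f\in C^2(\R^d)$ \emph{almost convex} if its first and second derivatives are bounded and
\begin{equation}\label{AC}
f(z')\ge f(z)+\nabla f(z)\cdot(z'-z)-|z'-z|\qquad\text{for all }z,z'\in\R^d.
\end{equation}
The next two lemmas are proved in Section \ref{sec:app}. We identify $\R^2$ with $\C$ and write $\bar\partial=\frac12(\partial_x+i\partial_y)$.

\begin{lemma}\label{dual}
If $\mu\le_{cx}\nu$ are supported in the unit ball, then $\mathcal M_1(\mu,\nu)\le2\sup_f\int f\,d(\mu-\nu)$, where $f$ runs over the almost convex functions.
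\end{lemma}

\begin{lemma}\label{pot}
Let $\mu\le_{sh}\nu$ have smooth densities supported in $B(0,2)$, with $W_1(\mu,\nu)\le\eps\le1/2$. Then $\nu-\mu=\Delta u$ for a nonnegative $u\in C_c^\infty(\R^d)$ with $\int u\le C\eps$ and $\|\nabla u\|_1\le C\eps\log(1/\eps)$. If $d=2$, then $u=\Re U$ for some $U\in C_c^\infty(\C;\C)$ with
\[
\|\bar\partial U\|_1\le C\eps,\qquad\|\nabla U\|_1\le C\eps\log(1/\eps).
\]
\end{lemma}

Fix a pair $(\mu,\nu)$ admissible for $\Omega_d(\eps)$ and an almost convex $f$. We have to bound $\int f\,d(\mu-\nu)$. Convolving both measures with $\rho_r$ preserves the subharmonic order, does not increase $W_1$, and changes this integral arbitrarily little when $r$ is small. We may therefore assume that Lemma \ref{pot} applies.

\begin{proof}[Proof of the upper bound in \eqref{space}]
Let $P_i(z)=\sup_{t\le0}\partial_if(z+te_i)$. The field $P$ is Lipschitz and $\partial_iP_i\ge0$ for each $i$. Adding \eqref{AC} to the same inequality with $z$ and $z'$ exchanged gives $0\le P_i-\partial_if\le2$. Therefore
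\begin{equation}\label{lines}
\int f\,d(\mu-\nu)+\int u\dv P=\int(\nabla f-P)\cdot\nabla u\le C\eps\log(1/\eps).
\end{equation}
Since $u\dv P\ge0$, Lemma \ref{dual} concludes.
\end{proof}

\subsection{The stability inequality in the plane}

From now on $d=2$ and $n=\lceil\log_2(1/\eps)\rceil$ is larger than a suitable absolute constant. A \emph{square} is a half-open dyadic square $Q$ of side $\ell(Q)=2^{-k}$ with $0\le k\le n$, and $k$ is its generation. For $a\ge1$, we denote by $aQ$ the closed \emph{disc} of radius $a\ell(Q)$ with the same centre as $Q$. Note that $Q'\subset Q$ implies $aQ'\subset aQ$. We set
\[
m_Q=\ell(Q)^{-1}\1_{13Q},
\]
and identify nonnegative functions with the measures of which they are densities. We also fix
\begin{equation}\label{param}
A=C_0\log n,\qquad\eta=2^{-11},\qquad\Lambda=A/\eta,
\end{equation}
where the absolute constant $C_0$ is chosen at the end of Section \ref{sec:minorant}.

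A square $Q$ is a \emph{wall square} if the set $\nabla f(3Q)$ has diameter at least $2\Lambda$. Every ancestor of a wall square is a wall square. A family of squares is a \emph{graph family} if the following two conditions hold:
\begin{itemize}
\item the graph of some $1$-Lipschitz function $\R\to\R$, in some orthonormal coordinates, meets $3Q$ for every member $Q$;
\item $4Q\cap4Q'=\emptyset$ whenever $Q$ and $Q'$ are members of different generations.
\end{itemize}
In a graph family, the discs $4Q$ have bounded overlap.

The upper bound in \eqref{plane} rests on the next two propositions, proved in Sections \ref{sec:minorant} and \ref{sec:trunc}, and on Lemma \ref{wall}.

\begin{prop}\label{minorant}
There exist a bounded Borel function $\psi$, a family $\mathcal S$ of wall squares, and for each $Q\in\mathcal S$ a strict ancestor $R(Q)$, called its root, such that:
\begin{enumerate}[(a)]
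\item $\Delta(f-\psi)\ge-4-32A\sum_{Q\in\mathcal S}m_Q$ in the sense of distributions;
\item $|\psi(z)-\psi(z')|\le CA(|z-z'|+2^{-n})$ for all $z,z'$;
\item for every square $R$, $\ \sum_{Q\in\mathcal S:\,R(Q)=R}\ell(Q)\le n^{-10}\ell(R)$;
\item for every square $S$, the family $\mathcal F(S)=\{Q\in\mathcal S:Q\subsetneq S\subset R(Q)\}$ is a union of at most $C$ graph families.
\end{enumerate}
\end{prop}

\begin{prop}\label{trunc}
Let $\mathcal S$ be as in Proposition \ref{minorant}. Let $U\in C^1_c(\C;\C)$ have nonnegative real part $u$, and let $w>0$. Suppose that $\|\bar\partial U\|_1\le w$, that $\|\nabla U\|_1\le nw$, and that
\begin{equation}\label{wallsum}
\sum_{R\text{ wall square of generation }j}2^j\int_{20R}u\le nw\qquad\text{for }0\le j\le n.
\end{equation}
Then $\sum_{Q\in\mathcal S}\int u\,m_Q\le Cw$.
\end{prop}

\begin{lemma}\label{wall}
For every wall square $R$, $\ \ell(R)^{-1}\int_{20R}u\le C\int_{20R}(u\dv P+|\nabla u|)$.
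\end{lemma}

\begin{proof}
Rescale so that $\ell(R)=1$. We claim that either $P_1$ increases by at least $1$ along every horizontal chord of $20R$ that meets $R$, or $P_2$ does so along every vertical one. Otherwise there are a horizontal and a vertical chord, crossing at some $z\in R$, along which $\partial_1f$ and $\partial_2f$ respectively vary by at most $3$. Let $L$ be the affine function tangent to $f$ at $z$. Then $f-L\le C$ at the four points $z\pm19e_1$, $z\pm19e_2$. By \eqref{AC}, $|f-L|\le C$ on their convex hull, which contains $4R$. By \eqref{AC} again, $|\nabla f-\nabla f(z)|\le C$ on $3R$. This is impossible for a wall square, since $\Lambda$ is large.

On each chord $I$ of the family given by the claim, $\max_Iu\le\min_Iu+\int_I|\nabla u|\le\int_I(u\,\partial_iP_i+|\nabla u|)$. Integrating over the chords bounds $\int_Ru$, and the Poincar\'e inequality extends the bound to $20R$.
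\end{proof}

\begin{proof}[Proof of the upper bound in \eqref{plane}]
We may assume that $\int f\,d(\mu-\nu)\ge0$. Then \eqref{lines} gives $\int u\dv P\le Cn\eps$. By Lemmas \ref{pot} and \ref{wall}, Proposition \ref{trunc} applies with $w=C\eps$. We integrate (b) against an optimal coupling and test (a) against $u$:
\begin{align*}
\int f\,d(\mu-\nu)&=\int\psi\,d(\mu-\nu)-\int(f-\psi)\Delta u\\
&\le CA(\eps+2^{-n})+4\int u+32A\sum_{Q\in\mathcal S}\int u\,m_Q\le CA\eps.
\end{align*}
Since $A=C_0\log n$, Lemma \ref{dual} concludes.
\end{proof}

\section{Construction of the minorant}\label{sec:minorant}

Let $\Psi$ be continuous on $\R^2$, and let $m\ge0$ be bounded and measurable. An \emph{$m$-subsolution} on an open set is a function $v$ such that $v+\theta$ is subharmonic, where $\theta$ is a $C^1$ solution of $\Delta\theta=m$. If some $m$-subsolution on $\R^2$ lies below $\Psi$, then there is a largest one, $g$, which we call the \emph{$m$-envelope} of $\Psi$. It increases with $m$. The gluing theorem for subharmonic functions (see \cite[Chapters 2 and 3]{Ra} for these facts) gives the following \emph{comparison principle}. Let $O$ be bounded and open, and let $v$ be upper semicontinuous on $\overline O$ and an $m$-subsolution in $O$. Then
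\begin{equation}\label{comp}
v\le\Psi\text{ in }O\quad\text{and}\quad v\le g\text{ on }\partial O\qquad\Longrightarrow\qquad v\le g\text{ in }O.
\end{equation}
We also need an interior estimate, proved in Section \ref{sec:app}.

\begin{lemma}\label{reflect}
Suppose that on $B(z,r)$ the function $\Psi$ is the sum of an affine and an $a$-Lipschitz function, that $\Psi-g\le ar$, and that $m\le a/r$. Then $|(\Psi-g)(z+z')-(\Psi-g)(z-z')|\le Ca|z'|$ for $|z'|<r$.
\end{lemma}

\subsection{A single wall}

The next lemma says that the subharmonic envelope of a rough crease touches it near all but an exponentially small part of its length.

\begin{lemma}\label{contact}
Let $K$ be larger than a suitable absolute constant. Let $\phi_+,\phi_-$ be $1$-Lipschitz on $\R^2$ with $\phi_+(0)=\phi_-(0)$, and let
\[
\Psi(x,y)=\max\big(\phi_+(x,y)+Ky,\ \phi_-(x,y)-Ky\big).
\]
The two terms agree exactly on the graph of a $\frac1{10}$-Lipschitz function $\gamma$. There is a $(K+1)$-Lipschitz subharmonic function $G\le\Psi$ on $(-10,10)^2$ such that, for every $\ell\in(0,\frac1{10}]$, the set
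\[
X_\ell=\big\{x\in[-7,7]:G<\Psi\text{ on }B((x,\gamma(x)),10\ell)\big\}
\]
has measure at most $CKe^{-K/2}$.
\end{lemma}

\begin{proof}
We may assume that $\phi_\pm(0)=0$. Modify $\phi_\pm$ outside $[-10,10]^2$, by reflecting repeatedly in the vertical sides and extending constantly in $y$ beyond the horizontal sides. They become $40$-periodic in $x$ and bounded by $15$, and remain $1$-Lipschitz. The function $\gamma$ becomes periodic with $|\gamma|\le1$, and is unchanged on $[-7,7]$.

Let $G$ be the $0$-envelope of $\Psi$. Then $K|y|-15\le G\le\Psi\le K|y|+15$. Comparing $G$ with its translates shows that it is periodic and $(K+1)$-Lipschitz, and that $|\partial_xG|\le1$. By Poisson modification, $G$ is harmonic on $\{G<\Psi\}$. Put $G_\ell=G*\rho_\ell$ and
\[
E=\exp\big(K-\partial_yG_\ell-i\,\partial_xG_\ell\big).
\]
Then $|\arg E|\le1$, and a direct computation gives $2\bar\partial E=-iE\,\Delta G_\ell$. Let $O$ be one period of the region $\{\gamma(x)+5\ell<y<100\}$.

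We first check that $|E(z)|\le C$ at every $z\in O$ where $\Delta G_\ell(z)\ne0$. There is a point $z_1\in B(z,\ell)$ with $G(z_1)=\Psi(z_1)$. The disc $B(z_1,2\ell)$ lies above the graph of $\gamma$, so $\Psi-Ky$ is $1$-Lipschitz on it. By the submean inequality for $G$, the nonnegative function $\Psi-G$ has mean at most $2\ell$ on this disc. Hence $|(\Psi-G)*\nabla\rho_\ell|(z)\le C$, which gives $|\partial_yG_\ell(z)-K|\le C$, as required. On the line $y=100$ we also have $|E|\le C$, by Lemma \ref{reflect}.

We have $\Delta G_\ell\ge0$, and $\int_O\Delta G_\ell\le CK$ by the divergence theorem. In Stokes' formula $\int_{\partial O}E\,dz=2i\int_O\bar\partial E$ the vertical sides cancel. Therefore
\[
\Big|\int_{-20}^{20}E(x,\gamma(x)+5\ell)\,(1+i\gamma'(x))\,dx\Big|\le CK.
\]
The integrand has argument at most $1.1<\pi/2$ in absolute value, so $\int_{-20}^{20}|E(x,\gamma(x)+5\ell)|\,dx\le CK$. We apply Chebyshev's inequality and argue symmetrically below the graph. For $x\in[-7,7]$ outside a set of measure $CKe^{-K/2}$, we obtain
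\begin{equation}\label{twoslopes}
\partial_yG_\ell(x,\gamma(x)+5\ell)>K/2\quad\text{and}\quad\partial_yG_\ell(x,\gamma(x)-5\ell)<-K/2.
\end{equation}

Now let $x\in X_\ell$. In $B((x,\gamma(x)),10\ell)$ the function $\partial_xG-i\partial_yG$ is holomorphic and its real part is bounded by $1$. Its values at the two points of \eqref{twoslopes} therefore differ by at most $C$. Since $G_\ell=G$ near these points and $K$ is large, \eqref{twoslopes} fails.
\end{proof}

\subsection{The stopping time construction}

We define an increasing sequence $g_0\le\dots\le g_{n+1}\le f$. Let $g_k$ be the envelope of $f$ associated with $4+32A\sum m_Q$, the sum running over the squares selected in generations less than $k$. A square $Q$ of generation $k$ is then \emph{selected} if it is a wall square and
\[
\sup_{3Q}\,(f-g_k)>A\,\ell(Q).
\]
Let $\mathcal S$ be the family of all selected squares, and let $\psi=f-g_{n+1}$. Property (a) holds by definition.

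For $z\in\R^2$, let $L_z$ be the affine function tangent to $f$ at $z$. By \eqref{AC}, $L_z-\frac14-|\cdot-z|^2\le f$. Hence the envelopes exist, $0\le f-g_k\le\frac14$, and no square of generation $0$ is selected.

\begin{lemma}\label{invariant}
Let $Q$ be a wall square of generation $k$ and side $\ell$. Then
\begin{enumerate}[(i)]
\item $f-g_k\le8A\ell$ on $13Q$;
\item if $Q$ is selected, $f-g_{k+1}\le\ell$ on $12Q$;
\item $f-g_{k+1}\le A\ell$ on $3Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $k$. For $k<3$, (i) follows from $f-g_k\le\frac14$. Otherwise the ancestor $Q'$ of side $8\ell$ is a wall square and $13Q\subset3Q'$, so (i) follows from (iii) for $Q'$. If $Q$ is selected and $z\in12Q$, consider $v=L_z-\ell-8A|\cdot-z|^2/\ell$ on $B(z,\ell)\subset13Q$. It satisfies $\Delta v=-32Am_Q$ and $v\le f$, and by (i) it is at most $g_k$ on the boundary. Now \eqref{comp} gives $g_{k+1}(z)\ge f(z)-\ell$, which is (ii). Finally, (iii) follows from (ii) and the selection rule.
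\end{proof}

\begin{proof}[Proof of Proposition \ref{minorant} (b)]
It is enough to show that $|\psi(z')-\psi(z'')|\le CA2^{-n}$ when $|z'-z''|\le2^{-n}$. Let $z$ be the midpoint. If the square of generation $n$ containing $z$ is a wall square, we use Lemma \ref{invariant} (iii) and $\psi\ge0$.

Otherwise, let $Q$ be the largest square containing $z$ which is not a wall square, and let $\ell$ be its side. On $B(z,2\ell)\subset3Q$ the function $f-L_z$ is $2\Lambda$-Lipschitz. Also $\psi\le2A\ell$ there, because either $Q$ has generation $0$ or its parent is a wall square. If $Q'$ is selected and $13Q'$ meets $B(z,\ell)$, then $\ell(Q')>\ell/16$, since otherwise $3Q'\subset3Q$. Hence $4+32A\sum_{Q'\in\mathcal S}m_{Q'}\le CA/\ell$ on $B(z,\ell)$. Lemma \ref{reflect} concludes.
\end{proof}

\subsection{Geometry of the selected squares}

For $p\in\R^2$ and $b\ge1$, define
\[
f_{p,b}(z)=\inf_{z'}\big\{f(z')+p\cdot(z-z')+(b+1)|z-z'|\big\},\qquad f_p=f_{p,1}.
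\]
Then $f_{p,b}\le f$, and by \eqref{AC} equality holds wherever $|\nabla f-p|\le b$. If there is such a point, $f_{p,b}(z)-p\cdot z$ is finite and $(b+1)$-Lipschitz.

Let $Q\in\mathcal S$ have generation $k$. Choose $z_Q\in3Q$ with $(f-g_k)(z_Q)>A\ell(Q)$. Since $Q$ is a wall square and $\nabla f$ is continuous, we can choose $z_Q'\in3Q$ with $|\nabla f(z_Q')-\nabla f(z_Q)|=\Lambda$. Choose $p(Q),q(Q)\in\Z^2$ within distance $1$ of $\nabla f(z_Q)$ and $\nabla f(z_Q')$ respectively. We define the root $R(Q)$ as the smallest strict ancestor $R$ of $Q$ such that
\begin{equation}\label{root}
f_{p(Q)}-g_k\le\eta A\,\ell(R)\quad\text{on }4R.
\end{equation}
The ancestor of generation $0$ satisfies \eqref{root}, so the root exists. Evaluating \eqref{root} at $z_Q$ shows that $\ell(Q)<\eta\,\ell(R(Q))$.

\begin{lemma}\label{slopes}
For every square $S$, the slopes $p(Q)$ with $Q\in\mathcal F(S)$ are covered by $C$ discs of radius $6\Lambda$.
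\end{lemma}

\begin{proof}
Let $Q\in\mathcal F(S)$ have generation $k$, let $p=p(Q)$, and let $S_1$ be the child of $S$ containing $Q$. There are at most $C$ squares $Q$ with $\ell(Q)\ge\eta\ell(S_1)$, so we may assume that $\ell(Q)<\eta\ell(S_1)$. By minimality of the root, there is $z\in4S_1$ with
\[
(f-g_k)(z)\ge(f_p-g_k)(z)>\eta A\,\ell(S_1).
\]
By Lemma \ref{invariant} (iii), the square $S'$ of side $\eta\ell(S_1)$ containing $z$ is not a wall square.

Let $s$ be the side of the largest square containing $z$ which is not a wall square. As in the previous proof, $(f-g_k)(z)\le2As$, and $|\nabla f-\nabla f(z)|\le2\Lambda$ on $B(z,s)$. Since $f_p(z)>g_k(z)$, we get $(f-f_p)(z)\le2As$. Move from $z$ by a distance $s$ in the direction of $p-\nabla f(z)$. As $f-f_p$ remains nonnegative,
\[
0\le2As-s|\nabla f(z)-p|+2\Lambda s+2s.
\]
Hence $|\nabla f(z)-p|\le4\Lambda$, and $p$ is within $6\Lambda$ of the value of $\nabla f$ at the centre of $S'$. Given $S$, there are at most $C$ possible squares $S'$.
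\end{proof}

\begin{proof}[Proof of Proposition \ref{minorant} (d)]
Let $Q,Q_1\in\mathcal F(S)$ with $\ell(Q)<\ell(Q_1)$, and suppose that $4Q$ meets $4Q_1$. The ancestor $S'$ of $Q$ with side $\ell(Q_1)$ satisfies $4S'\subset12Q_1$. By Lemma \ref{invariant} (ii) it satisfies \eqref{root}. Thus $\ell(R(Q))\le\ell(Q_1)<\ell(S)$, a contradiction. This proves the second condition in the definition of a graph family.

Let $b=\Lambda/100$. For $Q\in\mathcal F(S)$, choose $\bar p,\bar q\in b\Z^2$ within distance $b$ of $\nabla f(z_Q)$ and $\nabla f(z_Q')$. By Lemma \ref{slopes}, at most $C$ pairs $(\bar p,\bar q)$ occur. The function $f_{\bar q,b}-f_{\bar p,b}$ is the sum of a linear function of slope at least $98b$ and a $(2b+2)$-Lipschitz function, so its zero set is a $1$-Lipschitz graph. The function is nonpositive at $z_Q$ and nonnegative at $z_Q'$, so this graph meets $3Q$.
\end{proof}

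\begin{proof}[Proof of Proposition \ref{minorant} (c)]
Fix a root $R$, slopes $p,q$ and a generation $k$. Let $\mathcal G$ be the family of selected squares of generation $k$ with $(R(Q),p(Q),q(Q))=(R,p,q)$, and assume that it is not empty. We show that
\begin{equation}\label{count}
\sum_{Q\in\mathcal G}\ell(Q)\le Ce^{-cA}\ell(R).
\end{equation}

\emph{Step 1: normalisation.} Rescale the variable and the functions by the same factor so that $\ell(R)=1$. The squares of $\mathcal G$ then have side $\ell<\eta$. Subtract $p\cdot z$ from $f$, $g_k$, $f_p$ and $f_q$, so that $f_p$ is $2$-Lipschitz. Take the $y$-axis in the direction of $q-p$, and put
\[
\xi=\frac{f_q-f_p}{|q-p|}.
\]
Since $|q-p|\ge\Lambda-2$, the function $\xi-y$ is $\frac4{\Lambda-2}$-Lipschitz. For $Q\in\mathcal G$ we have $\xi(z_Q)\le0\le\xi(z_Q')$, so the graph $\Gamma=\{\xi=0\}$ contains a point $z_Q^*\in3Q$. We take one of these points as the origin. Then $|z_Q^*|\le6$ for all $Q\in\mathcal G$.

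Let $a=A/100$ and $\Psi=f_p+2a\xi+a|\xi|$. Then $\Psi+a|\xi|=\max(f_p,f_p+4a\xi)$. The function $f_p+4a\xi$ is a convex combination of $f_p$ and $f_q$, in which $f_q$ has weight $4a/|q-p|\le\eta/8$. On $4R$ we have $f_p\le g_k+\eta A$ by \eqref{root}, and $f_q\le g_k+8A$ by Lemma \ref{invariant} (i). Therefore
\begin{equation}\label{room}
\Psi+a|\xi|\le\min(f,\ g_k+2\eta A)\quad\text{on }4R.
\end{equation}
The function $(\Psi-2ay)/3$ has the form required in Lemma \ref{contact}, with $K=a/3$ and graph $\Gamma$. Undoing this normalisation, we obtain a subharmonic function $G\le\Psi$ on $(-10,10)^2$ such that $\Psi-G$ is $3a$-Lipschitz and $X_\ell$ has measure at most $Ce^{-cA}$.

\emph{Step 2: comparison.} Let $Q\in\mathcal G$ and $z\in B(z_Q^*,1)\subset4R$. Write $z-z_Q^*=(s,t)$ and $r=|z-z_Q^*|$. We have
\[
s^2-t^2\ge\tfrac12r^2-4|\xi(z)|.
\]
Indeed, this is clear if $|t|\le r/2$. Otherwise $|\xi(z)|\ge|t|-r/10\ge2r/5$, and the right-hand side is at most $-r^2$. Since $16\eta A\le a$, the subharmonic function $v=G-4\eta A(s^2-t^2)$ satisfies
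\[
v\le\Psi+a|\xi|-2\eta Ar^2.
\]
By \eqref{room}, $v\le f$ in $B(z_Q^*,1)$ and $v\le g_k$ on its boundary. So $v\le g_k$ in this disc, by \eqref{comp}.

\emph{Step 3: counting.} We have $|z_Q-z_Q^*|\le6\ell$ and $\ell<\eta$. Step 2 therefore gives $G(z_Q)\le g_k(z_Q)+a\ell$. On the other hand, $\Psi(z_Q)=f(z_Q)-a|\xi(z_Q)|\ge f(z_Q)-7a\ell$. By the choice of $z_Q$,
\[
(\Psi-G)(z_Q)\ge A\ell-8a\ell=92a\ell.
\]
As $\Psi-G$ is $3a$-Lipschitz, it is positive on $B(z_Q^*,20\ell)$. Hence $X_\ell$ contains the interval of length $2\ell$ centred at the abscissa of $z_Q^*$. These intervals have bounded overlap, because $z_Q^*\in\Gamma\cap3Q$. This proves \eqref{count}.

By Lemma \ref{slopes} with $S=R$, at most $Cn\Lambda^4$ triples $(p,q,k)$ occur for a given root. The sum in (c) is therefore at most $CnA^4e^{-cA}\ell(R)$, where $c$ and $C$ do not depend on $C_0$. We choose $C_0=12/c$ in \eqref{param}, and (c) follows for $n$ large.
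\end{proof}

\section{Holomorphic truncation}\label{sec:trunc}

We use the following form of the theorem of Coifman, McIntosh and Meyer \cite{CMM}. For a finite complex measure $\sigma$ on $\C$, let
\[
N\sigma(z)=\sup_{r>0}\Big|\int_{|z'-z|>r}\frac{\sigma(dz')}{z-z'}\Big|+\sup_{r>0}\frac{|\sigma|(B(z,r))}r.
\]
Then, for every $1$-Lipschitz graph $\Gamma$ and every $t>0$,
\begin{equation}\label{CMM}
\mathcal H^1(\Gamma\cap\{N\sigma>t\})\le C|\sigma|(\C)/t.
\end{equation}
See \cite[Chapters 2 and 3]{To} for the $L^2$ theorem and for the passage to this maximal weak type inequality for arbitrary finite measures.

\subsection{A trace inequality}

For functions with values in a half-plane, the weak type inequality \eqref{CMM} improves to a strong one. For $t>0$ and $s\ge0$, let $\kappa_t(s)=\min(1,\sqrt{s/t})$.

\begin{lemma}\label{trace}
Let $M=\sum_{Q\in\mathcal F}m_Q$, where $\mathcal F$ is a graph family. Let $V\in C^1(\C;\C)$ satisfy $\Re V\ge0$, let $\zeta\in C_c^1(\C;[0,1])$ and let $t>0$. Then
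\begin{equation}\label{traceineq}
\int\zeta\,|V|\,\kappa_t(|V|)\,dM\le C\int\zeta\,\kappa_t(|V|)\,|\bar\partial V|+C\int|\nabla\zeta|\,|V|\,\kappa_t(|V|).
\end{equation}
\end{lemma}

\begin{proof}
We first show that every compactly supported Lipschitz function $\Phi$ satisfies
\begin{equation}\label{weak}
M(\{|\Phi|\ge1\})\le C\|\bar\partial\Phi\|_1.
\end{equation}
The function $\Phi$ is the Cauchy transform of the measure $\sigma=\bar\partial\Phi/\pi$. Let $\Gamma$ be the graph associated with $\mathcal F$. Let $Q\in\mathcal F$ have side $\ell$, and let $z\in\Gamma\cap4Q$. Split $\sigma$ into its parts outside and inside $B(z,34\ell)$. On $13Q$, the transform of the outer part differs from its value at $z$ by at most
\[
C\ell\int_{|z'-z|>34\ell}\frac{|\sigma|(dz')}{|z-z'|^2}\le CN\sigma(z).
\]
By Minkowski's inequality, the transform of the inner part has $L^{3/2}$ mean at most $CN\sigma(z)$ on $13Q$. Hence $m_Q(\{|\Phi|\ge1\})\le C\ell\min(1,N\sigma(z)^{3/2})$. The sets $\Gamma\cap4Q$ have length at least $\ell(Q)$ and bounded overlap. Averaging over $z$ and summing over $Q$ gives
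\[
M(\{|\Phi|\ge1\})\le C\int_\Gamma\min\big(1,(N\sigma)^{3/2}\big)\,d\mathcal H^1.
\]
With \eqref{CMM}, this proves \eqref{weak}.

For $a\in(0,1)$ and $s>0$, apply \eqref{weak} to
\[
\Phi=4\min(1,\zeta/a)^2\,\frac{V^2}{(V+s)^2}.
\]
Since $\Re V\ge0$, we have $|V+s|\ge\max(s,|V|)$. We get
\[
M(\{\zeta\ge a,\,|V|\ge s\})\le C\int\min\Big(1,\frac\zeta a\Big)^2\frac{s|V|\,|\bar\partial V|}{\max(s,|V|)^3}
+C\int\1_{\{\zeta<a\}}\frac{\zeta|\nabla\zeta|}{a^2}\,\frac{|V|^2}{\max(s,|V|)^2}.
\]
Integrate against $da\,\kappa_t(s)\,ds$. The two integrals in $a$ on the right are at most $2\zeta$ and $|\nabla\zeta|$. Since $\kappa_t$ is nondecreasing and $\kappa_t(s)/\sqrt s$ is nonincreasing, we have for $v>0$
\[
\int_0^v\kappa_t\ge\frac23v\kappa_t(v),\qquad
\int_0^\infty\frac{sv\,\kappa_t(s)}{\max(s,v)^3}\,ds\le\frac52\kappa_t(v),\qquad
\int_0^\infty\frac{v^2\kappa_t(s)}{\max(s,v)^2}\,ds\le3v\kappa_t(v).
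\]
This gives \eqref{traceineq}.
\end{proof}

\subsection{Removing the peaks}

On the closed right half-plane, with the principal square root, let
\[
T(z)=\frac z{(1+\sqrt z)^2},\qquad\text{so that}\qquad T'(z)=\frac1{(1+\sqrt z)^3}.
\]
This function is holomorphic in the interior and $C^1$ up to the boundary. Both $\sqrt z$ and $\sqrt z/(1+\sqrt z)$ have argument in $[-\pi/4,\pi/4]$, and $|1+\sqrt z|\ge1+\sqrt{|z|/2}$. It follows that
\begin{equation}\label{T}
\Re T\ge0,\qquad|T|\le1,\qquad|T'(z)|\le1-\tfrac13\kappa_1(|z|),\qquad|z-T(z)|\le2|z|\kappa_1(|z|).
\end{equation}

\begin{proof}[Proof of Proposition \ref{trunc}]
For each generation $j$, fix a smooth nonnegative partition of unity $(\zeta_S)$ indexed by the squares of that generation, with $\zeta_S$ supported in $2S$ and $|\nabla\zeta_S|\le C2^j$. Let $\mathcal A_j$ be the set of squares $S$ of generation $j$ such that $2S$ meets $13R$ for some wall square $R$ of generation $j$. In that case $2S\subset20R$.

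\emph{Step 1: the truncations.} We set $U_n=U$ and define $U_{j-1}$ from $U_j$, for $j=n,\dots,0$. For $S\in\mathcal A_j$, let $c_S$ be the mean of $\Im U_j$ on $2S$, and put
\[
V_S=U_j-ic_S,\qquad\theta_S=\Big(\frac1{|2S|}\int_{2S}|V_S|^{3/2}\Big)^{2/3},\qquad t_S=n^6\theta_S.
\]
Put also
\[
\kappa_S=\kappa_{t_S}(|V_S|),\qquad Z_S=V_S-t_ST(V_S/t_S),\qquad U_{j-1}=U_j-\sum_{S\in\mathcal A_j}\zeta_SZ_S.
\]
If $\theta_S=0$, then $V_S=0$ on $2S$, and we take $\kappa_S=Z_S=0$. This is the case for all but finitely many $S$. By induction and \eqref{T}, $U_{j-1}\in C_c^1$ and
\begin{equation}\label{realpart}
0\le\Re U_{j-1}\le\Big(1-\sum_{S\in\mathcal A_j}\zeta_S\Big)\Re U_j+\sum_{S\in\mathcal A_j}\zeta_St_S.
\end{equation}
Since $T$ is holomorphic, $\nabla U_{j-1}=\lambda\nabla U_j-\sum_SZ_S\nabla\zeta_S$, where
\[
\lambda=1-\sum_S\zeta_S+\sum_S\zeta_ST'(V_S/t_S)
\]
is a complex scalar. By \eqref{T}, $|\lambda|\le1-\frac13\sum_S\zeta_S\kappa_S$ and $|Z_S|\le2|V_S|\kappa_S$. With the notation
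\[
D_j=\sum_{S\in\mathcal A_j}\int\zeta_S\kappa_S|\bar\partial U_j|,\qquad
e_j=2^j\sum_{S\in\mathcal A_j}\int_{2S}|V_S|\kappa_S,
\]
we obtain
\begin{gather}
\|\bar\partial U_{j-1}\|_1\le\|\bar\partial U_j\|_1-\tfrac13D_j+Ce_j,\label{drop}\\
\|\nabla U_{j-1}\|_1\le\|\nabla U_j\|_1+Ce_j,\qquad\|U_{j-1}-U_j\|_1\le2^{1-j}e_j.\label{others}
\end{gather}

\emph{Step 2: the errors are negligible.} Let $\Theta_j=2^{-j}\sum_{S\in\mathcal A_j}\theta_S$. From $|V_S|\kappa_S\le|V_S|^{3/2}t_S^{-1/2}$ we get $e_j\le Cn^{-3}\Theta_j$. The Sobolev--Poincar\'e inequality gives
\[
2^{-j}\theta_S\le C\int_{2S}|\nabla U_j|+C2^j\int_{2S}\Re U_j.
\]
Summing over $S$, and using \eqref{wallsum} and \eqref{others}, we find $\Theta_j\le Cnw+C\sum_{i>j}e_i$. Hence $\sum_je_j\le Cn^{-1}w+Cn^{-2}\sum_je_j$. For $n$ large we conclude, with \eqref{drop}, that
\begin{equation}\label{budget}
\sum_je_j\le w,\qquad\Theta_j\le Cnw,\qquad\sum_jD_j\le Cw.
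\end{equation}

\emph{Step 3: conclusion.} Let $m_k$ be the sum of the $m_Q$ over the squares $Q\in\mathcal S$ whose root has generation $k$, and let $M_j=\sum_{k\le j}m_k$. For each $k$ we have $U=U_{k-1}+\sum_{j\ge k}\sum_{S\in\mathcal A_j}\zeta_SZ_S$. Therefore
\begin{equation}\label{split}
\sum_{Q\in\mathcal S}\int u\,m_Q\le\sum_k\int\Re U_{k-1}\,dm_k+2\sum_j\sum_{S\in\mathcal A_j}\int\zeta_S|V_S|\kappa_S\,dM_j.
\end{equation}
Roots are wall squares, so $\sum_{S\in\mathcal A_k}\zeta_S=1$ on the support of $m_k$. By property (c), $m_k(2S)\le Cn^{-10}2^{-k}$ for $S\in\mathcal A_k$. In view of \eqref{realpart} and \eqref{budget}, the first sum on the right of \eqref{split} is at most $Cn^{-4}\sum_k\Theta_k\le Cw$.

For the second sum, fix $S\in\mathcal A_j$. The squares $Q$ with $\ell(Q)\ge\ell(S)$ contribute at most $Cm_S$ to the density of $M_j$ on $2S$, and $\{S\}$ is a graph family. Every other square which contributes belongs to $\mathcal F(S')$ for one of at most $C$ squares $S'$ of generation $j$. By property (d) and Lemma \ref{trace}, the second sum is at most $C\sum_j(D_j+e_j)$. By \eqref{budget}, this is at most $Cw$.
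\end{proof}

\section{Appendix}\label{sec:app}

The first proof is a version of the usual martingale transport duality \cite{BHP}.

\begin{proof}[Proof of Lemma \ref{dual}]
Let $B$ be the closed unit ball. A coupling $\pi$ is a martingale coupling if and only if $\int h(x)\cdot(y-x)\,d\pi=0$ for all $h\in C(B;\R^d)$. We apply the minimax theorem on the compact convex set $\Pi(\mu,\nu)$, and then Kantorovich duality. They show that $\mathcal M_1(\mu,\nu)$ is the supremum of $\int\phi_1\,d\mu-\int\phi_2\,d\nu$ over continuous $\phi_1,\phi_2,h$ such that
\[
\phi_1(x)+h(x)\cdot(y-x)-|y-x|\le\phi_2(y)\qquad\text{for all }x,y\in B.
\]
For $y\in\R^d$, let $f_0(y)$ be the maximum of the left-hand side over $x\in B$. Then $f_0$ is Lipschitz and $\phi_1\le f_0\le\phi_2$ on $B$. If $x$ attains the maximum for $y$, the triangle inequality gives $f_0(z)\ge f_0(y)+h(x)\cdot(z-y)-|z-y|$ for all $z$. If moreover $f_0$ is differentiable at $y$, this forces $|\nabla f_0(y)-h(x)|\le1$. Thus $f_0/2$ satisfies \eqref{AC} at almost every base point. Its mollifications are almost convex and converge to it uniformly.
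\end{proof}

\begin{proof}[Proof of Lemma \ref{pot}]
Let $\mathcal E$ be the fundamental solution of the Laplacian and $u=\mathcal E*(\nu-\mu)$. Testing the order against truncated translates of $\mathcal E$ gives $u\ge0$. The mean of $u$ vanishes on every sphere $\{|z|=r\}$ with $r>2$, so $u$ is supported in $B(0,2)$. Also $2d\int u=\int|z|^2\,d(\nu-\mu)\le4\eps$.

Let $\pi$ be optimal for $W_1(\mu,\nu)$. The vector measure $F=\int\!\int_0^1(y-x)\,\delta_{x+t(y-x)}\,dt\,\pi(dx,dy)$ has mass at most $\eps$ and divergence $\mu-\nu$. Let $u_\eps=u*\rho_\eps$. Then $\nabla u_\eps=-D^2(\mathcal E*\rho_\eps)*F$, and the kernel is bounded by $C(\eps+|z|)^{-d}$. Since the supports are bounded, $\|\nabla u_\eps\|_1\le C\eps\log(1/\eps)$. The kernel $\nabla(\mathcal E-\mathcal E*\rho_\eps)$ is supported in $B(0,\eps)$ and has $L^1$ norm $C\eps$, so $\|\nabla u-\nabla u_\eps\|_1\le C\eps$.

If $d=2$, the field $\nabla u_\eps+F*\rho_\eps$ is smooth, compactly supported and divergence free. It therefore equals $(\partial_yv,-\partial_xv)$ for some real $v\in C_c^\infty$. Take $U=u+iv$. The real and imaginary parts of $2\bar\partial U$ are the components of $\nabla u-\nabla u_\eps-F*\rho_\eps$, and both bounds follow.
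\end{proof}

\begin{proof}[Proof of Lemma \ref{reflect}]
We may take $z=0$, $r=1$ and $z'=(0,t)$ with $t>0$. Add to $\Psi$ and $g$ a suitable affine function, and also the logarithmic potential of $m\1_{B(0,1)}$, which is $Ca$-Lipschitz. On the unit disc, $\Psi$ is then $b$-Lipschitz and $|g|\le b$, with $b=Ca$. Moreover $g$ is subharmonic there, and \eqref{comp} holds there for subharmonic functions. On the upper half-disc, consider
\[
v(x,y)=g(x,-y)-2b(x^2-y^2+3y).
\]
The harmonic function $x^2-y^2+3y$ is at least $2y$ on the half-disc and at least $1$ on the arc. Hence $v\le\Psi$ in the half-disc and $v\le g$ on its boundary. By \eqref{comp}, $g(0,-t)\le g(0,t)+6bt$. The reverse inequality follows by symmetry.
\end{proof}

\end{document}
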